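# Quantum query depth of functions of sparse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[-1,1]\to[-1,1]$ be continuous, and let $A$ be a Hermitian matrix of norm at most 1, fixed sparsity $s\ge3$ and unrestricted dimension. Montanaro and Shao bounded the number of quantum queries needed to estimate an entry of $f(A)$ from below by the approximate degree of $f$. We strengthen their theorem to a bound on the number of *rounds* of parallel queries, and we prove a second bound that can be almost quadratically larger. When a query returns a row and exponentially many queries are allowed, the optimal number of rounds is exactly $\lceil\widetilde{\deg}_\varepsilon(f)/2\rceil$. With $q$ queries in total, it is governed by the least degree of an approximant of $f$ that stays below $\mathrm{poly}(q)$ on $[-s,s]$. Once $q$ exceeds a fixed polynomial in the approximate degree and $1/\varepsilon$, our upper and lower bounds agree up to a factor $O(\log q)$, a constant factor in $\varepsilon$, and the choice of the polynomial $\mathrm{poly}(q)$. For example, $x^k$ has approximate degree $\Theta(\sqrt k)$, yet estimating an entry of $A^k$ to error $1/100$ with $\mathrm{poly}(k)$ queries takes $\Omega(k/\log^2k)$ rounds. The proofs use moment matching, tridiagonal matrices, and a hash function from unclonable cryptography.

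## 1 Introduction

A quantum query algorithm has two natural costs: the total number of queries, and the number of rounds into which they can be grouped. The second cost, the query depth, models running time on a parallel machine. A lower bound on the first may say nothing about the second. Parity, for instance, needs linearly many queries but only one round.

Montanaro and Shao [1, Theorem 1.5] proved that, for every continuous $f:[-1,1]\to[-1,1]$, estimating an entry of $f(A)$ to error $\varepsilon/4$ takes $\Omega(\widetilde{\deg}_\varepsilon(f))$ quantum queries to a sparse matrix $A$. Their hard matrices encode parity and can be read in one round. Under the promise $\|A\|\le1$ alone, their upper bound is quadratic in the approximate degree, and they suggested that the linear bound is the correct one. We show that their lower bound holds for depth. We also show that the quadratic bound is nearly optimal for some functions, even as a bound on depth with polynomially many queries.

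We begin with the definitions. Throughout, $f:[-1,1]\to[-1,1]$ is continuous, $\varepsilon\in(0,1/2]$, and $s\ge3$ is a fixed integer. Implied constants depend only on $s$.

**Definition 1.1 (Approximate degrees).** The approximate degree $\widetilde{\deg}_\delta(f)$ is the least degree of a real polynomial $g$ with $|f-g|\le\delta$ on $[-1,1]$. The *bounded approximate degree* $\widetilde{\deg}_\delta(f;B)$ is the least degree when we also require $|g|\le B$ on $[-s,s]$.

**Definition 1.2 (Parallel queries).** A *row query* to $A$ is a unitary $\sum_v|v\rangle\langle v|\otimes U_v$, where $U_v$ is a prescribed function of $v$ and of the $v$-th row of $A$. An *$(r,q)$-algorithm* makes $r$ rounds of simultaneous row queries, with at most $q$ queries in total. Operations independent of $A$ are free, and entries are handled exactly.

The position and value oracles of [1], with their inverses and controlled versions, are row queries. Conversely, a row query costs $O(s)$ calls to those oracles in $O(1)$ rounds. Our lower bounds therefore hold in the model of [1], and our upper bounds hold there up to constant factors.

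**Problem 1.3.** Let $\mathrm D_\varepsilon(f,q)$ be the least $r$ with the following property. For every dimension and all indices $i,j$, some $(r,q)$-algorithm outputs $\langle i|f(A)|j\rangle\pm\varepsilon$ with probability at least $2/3$ on every $s$-sparse Hermitian $A$ with $\|A\|\le1$. If there is no such $r$, put $\mathrm D_\varepsilon(f,q)=\infty$. How large is $\mathrm D_\varepsilon(f,q)$?

For very large $q$ the answer is exact.

**Theorem 1.4 (Depth with many queries).** Let $d=\widetilde{\deg}_\varepsilon(f)$. For every $q$,
$$\mathrm D_\varepsilon(f,q)\ge\lceil d/2\rceil .$$
If $q\ge2s^{\lceil d/2\rceil}$, equality holds and is attained by a deterministic classical algorithm.

Our main result concerns smaller $q$, where the bounded approximate degree takes over.

**Theorem 1.5 (Lower bound on depth).** If $q\ge1/\varepsilon$, then
$$\mathrm D_\varepsilon(f,q)=\Omega\!\left(\frac{\widetilde{\deg}_{26\varepsilon}(f;10^7q^2)}{\log q}\right).$$

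The proof uses only diagonal entries of real 3-sparse matrices, of dimension at most $\exp(q^{O(1)})$. A simple algorithm comes close to this bound.

**Theorem 1.6 (Upper bound on depth).** Let $d=\widetilde{\deg}_{\varepsilon/4}(f)$. There is a constant $C$ such that, for $q\ge C((d+1)/\varepsilon)^8$,
$$\mathrm D_\varepsilon(f,q)=O\big(\widetilde{\deg}_{\varepsilon/2}(f;q^{1/4})\big)=O\big(d+d^2/\log q\big).$$

| | General $f$ | $f(x)=x^k$, $\varepsilon=1/100$ |
|---|---|---|
| Total queries [1] | $\Omega(\widetilde{\deg}_{4\varepsilon}(f))$ | $\Omega(\sqrt k)$ |
| Rounds, lower bound | $\Omega\big(\widetilde{\deg}_\varepsilon(f)+\widetilde{\deg}_{26\varepsilon}(f;10^7q^2)/\log q\big)$ | $\Omega(\sqrt k+k/\log^2q)$ |
| Rounds, upper bound | $O(\widetilde{\deg}_{\varepsilon/2}(f;q^{1/4}))$ | $O(\sqrt k+k/\log q)$ |

*Table 1. Bounds for fixed $s\ge3$, with $q$ as in Theorems 1.5 and 1.6.*

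### 1.1 Results on bounded approximate degrees

The next proposition relates the bounded approximate degree to familiar quantities.

**Proposition 1.7.** Let $B\ge8$.

1. If $B\ge1/\varepsilon$ and $d=\widetilde{\deg}_\varepsilon(f)$, then $\widetilde{\deg}_{2\varepsilon}(f;B)=O(d+d^2/\log B)$.
2. For $\delta>0$ and distinct $x,y\in[-1,1]$,
$$\widetilde{\deg}_\delta(f;B)=\Omega\!\left(\frac{|f(x)-f(y)|-2\delta}{|x-y|\log B}\right).$$

Part 2 and Theorem 1.5 immediately give a bound that is easy to apply.

**Corollary 1.8.** If $q\ge1/\varepsilon$, then for all distinct $x,y\in[-1,1]$,
$$\mathrm D_\varepsilon(f,q)=\Omega\!\left(\frac{|f(x)-f(y)|-52\varepsilon}{|x-y|\log^2q}\right).$$

### 1.2 Implications for fast-forwarding

Take $\varepsilon=1/100$ and $q\ge100$. The function $x^k$ has approximate degree $\Theta(\sqrt k)$ [2]. Corollary 1.8, at the points $1$ and $1-1/k$, shows that it needs $\Omega(k/\log^2q)$ rounds. Thus, for fixed $c>0$, reaching depth $k^{1-c}$ costs $\exp(\Omega(k^{c/2}))$ queries.

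The bound $\Omega(k/\log^2q)$ holds in the same way for $e^{-k(1-x)}$ and $(1+k(1-x))^{-1}$, which describe imaginary-time evolution and positive-definite inversion. For the Chebyshev polynomial $T_k$, the points $1$ and $\cos(\pi/k)$ give $\Omega(k^2/\log^2q)$.

Since $q$ queries occupy at most $q$ rounds, the total query complexity of $x^k$ is also $\Omega(k/\log^2k)$. Hence the linear upper bound suggested in [1, Section 7] is false, and the assumption $\|A\|\le1-\delta$ in [1, Theorem 1.7] cannot be dropped.

### 1.3 Overview of the key ideas

For Theorem 1.4, duality gives two spectral measures with the same low moments. Their tridiagonal matrices differ only in the last diagonal entry. We give the vertices secret names, so that an algorithm advances by one vertex per round.

To pass the approximate degree, we use an eigenvalue near 1 that depends on the mean $\theta$ of many hidden signs. The obstacle is that a parallel algorithm can estimate such a mean in one round. We therefore index the signs by the inputs of a collision-resistant hash function, with a separate mean for each fibre. An algorithm that accesses two signs of one fibre at the same time would reveal a collision. Its acceptance probability is therefore close to a polynomial of low degree in each mean, although it may query many fibres at once.

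The matrix itself must still respond to the average over a fibre. For this we use a hash function whose fibres are mapped onto affine subspaces. The uniform superposition over a fibre can then be tested by a sparse circuit of length $\ell=O(\log q)$.

The degree bound also holds for means that violate $\|A\|\le1$. By duality, it yields an approximant of $f$ that remains polynomially bounded beyond the endpoint 1. The test circuit narrows the relevant spectral window to width $\Theta(\ell^{-2})$. Secret names recover one factor of $\ell$, by making each new sign cost $\ell$ rounds. The other factor is the logarithm in Theorem 1.5.

### 1.4 Related results

Chia et al. [3] proved a depth lower bound linear in the evolution time for Hamiltonian simulation. Wang and Zhang [4] proved one linear in the condition number $\kappa$ for linear systems. Both use permutation chains, and both bounds are of the order of the relevant approximate degree. Theorem 1.4 combines this kind of pointer chasing with the dual polynomials and tridiagonal matrices of [1]. Moment matching also underlies lower bounds for matrix–vector algorithms [5].

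Sequential lower bounds above the approximate degree are known for neighbouring problems. Somma and Boixo [6] ruled out general black-box spectral gap amplification. Orsucci and Dunjko [7] proved that preparing the solution of a positive-definite system takes $\Omega(\kappa)$ queries, and Dong and Fan [8] determined the dependence on sparsity and precision. Our use of a mean of signs near the edge of the spectrum follows this line of work. Those hard instances have polynomial size, so polynomially many parallel queries read them in one round.

For block-encoded inputs, see the difference-quotient bound of [9, Theorem 73] and the quadratic bound for Chebyshev polynomials in [10]. I know of no earlier depth lower bound for Problem 1.3 that exceeds the order of the approximate degree.

The hash function is that of Shmueli and Zhandry [11], which builds on [12, 13]. Their analysis uses inputs of length quadratic in the security parameter, and [14] shortens the vector part of the output. We need the input length to be linear too, so Section 4 gives a full proof. The removal of the dual oracle there follows [11], while the remaining step uses a different argument. Measuring a purified oracle is Zhandry's recording idea [15]. Our algorithm estimates Chebyshev moments by Hadamard tests, as in [16].

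### 1.5 Outline

Section 2 collects tools and proves Proposition 1.7. Section 3 proves Theorem 1.4. Section 4 analyses the hash function, and Section 5 uses it to prove Theorem 1.5. Section 6 gives the algorithm.

## 2 Preliminaries

### 2.1 Polynomial approximation

We use three classical facts; see, for example, [17]. Let $g$ be a polynomial of degree at most $n$ with $|g|\le1$ on $[-1,1]$.

* **Markov's inequality.** We have $|g'|\le n^2$ on $[-1,1]$.
* **Bernstein's bound.** We have $|g(\cos\zeta)|\le e^{n|\operatorname{Im}\zeta|}$ for complex $\zeta$. For $x=\cos\zeta$, the identity $2\cosh(\operatorname{Im}\zeta)=|x-1|+|x+1|$ then gives
$$|g(x)|\le \exp\!\big(n\sqrt{2\operatorname{dist}(x,[-1,1])}\big).\tag{2.1}$$
* **Jackson's theorem.** If $\Phi\in C^n[-s,s]$ is real and $N\ge2n$, some real polynomial of degree at most $N$ is within $(\pi s/N)^n\|\Phi^{(n)}\|_\infty$ of $\Phi$ on $[-s,s]$.

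The following lemma reduces bounded approximation to a local question at $\pm1$. Its proof uses the standard cutoff functions of Ehrenpreis.

**Lemma 2.1 (Patching).** Let $p$ be a real polynomial of degree at most $d$ with $|p|\le2$ on $[-1,1]$. Let $0<\eta\le1/4$ and $B,M\ge2$. Suppose that, for each sign, $\phi_\pm$ is holomorphic near the disc $|x\mp1|\le3\eta$ and satisfies:

* $|\phi_\pm|\le M$ on the disc;
* $\phi_\pm$ is real and $|\phi_\pm|\le B$ on the real points of the disc;
* $|\phi_\pm-p|\le\delta$ on the points of the disc in $[-1,1]$.

Then there is a real polynomial $g$ of degree $O\big(\eta^{-1}(d\sqrt\eta+\log(M/\varepsilon))\big)$ with $|g-p|\le\delta+\varepsilon$ on $[-1,1]$ and $|g|\le B+\varepsilon$ on $[-s,s]$.

*Proof.* Put $M'=\max(M,2e^{d\sqrt{2\eta}})$ and $n=\lceil\log_2(3M'/\varepsilon)\rceil$. Take the indicators of
$$[-1-\eta,-1+\eta],\qquad[-1+\eta,1-\eta],\qquad[1-\eta,1+\eta],$$
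and convolve each of them $n+1$ times with the uniform density on $[-\frac{\eta}{n+1},\frac{\eta}{n+1}]$. The resulting functions $\chi_-,\chi_0,\chi_+$ are nonnegative and $C^n$. Their sum is at most 1, and it equals 1 on $[-1,1]$. For $j\le n$, differentiating $j$ of the factors bounds their $j$-th derivatives by $((n+1)/\eta)^j$.

Set $\Phi=\chi_-\phi_-+\chi_0p+\chi_+\phi_+$. Then $|\Phi|\le B$ on the real line, and $|\Phi-p|\le\delta$ on $[-1,1]$. On the support of its cutoff, each of $\phi_-,p,\phi_+$ has $j$-th derivative at most $M'(n/\eta)^j$ in modulus, by Cauchy's estimate and (2.1). Leibniz's rule gives $|\Phi^{(n)}|\le3M'(3n/\eta)^n$. Jackson's theorem with $N=\lceil6\pi sn/\eta\rceil$ approximates $\Phi$ to within $3M'2^{-n}\le\varepsilon$. ∎

*Proof of Proposition 1.7.* (1) Let $p$ be an $\varepsilon$-approximant of degree $d$. If $2e^{d\sqrt{2s}}\le B$, then $p$ itself suffices by (2.1). Otherwise $\eta=\log^2(B/4)/(8sd^2)$ is at most $1/4$, and (2.1) gives $|p|\le B/2$ on both discs. Apply Lemma 2.1 with $\phi_\pm=p$, $\delta=0$, and both bounds equal to $B/2$. The degree is $O(\eta^{-1}\log B)=O(d^2/\log B)$.

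(2) We may assume $\delta\le1$. It suffices to show that a polynomial $g$ of degree $n$, with $|g|\le2$ on $[-1,1]$ and $|g|\le B$ on $[-s,s]$, has $|g'(x_0)|=O(n\log B)$ at every $x_0\in[-1,1]$. For $n\le\log B$ this follows from Markov's inequality.

Otherwise put $\varrho=(\log B)/n<1$. On the disc $|x-x_0|\le\varrho$ we have $|x/s|\le2/3$, and hence $|\operatorname{Im}\arccos(x/s)|\le\varrho$. Bernstein's bound gives $|g|\le B^2$ there. The Taylor polynomial of $g$ at $x_0$ of degree $\lceil2\log_2B\rceil$ is thus within 1 of $g$ for $|x-x_0|\le\varrho/2$. It is bounded by 3 on an interval of length $\varrho/2$ in $[-1,1]$ that contains $x_0$. Markov's inequality on that interval gives $|g'(x_0)|=O(\varrho^{-1}\log^2B)=O(n\log B)$. ∎

### 2.2 Hybrid arguments and touched variables

We defer all measurements to the end of an algorithm. Let $\psi_t,\psi_t'$ be its states just before query $t+1$ with oracles $O,O'$, and let $\psi_q,\psi'_q$ be the final states. Telescoping gives the hybrid inequality [18]:
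$$\|\psi_q-\psi'_q\|\le\sum_{t<q}\|(O-O')\psi_t\|.\tag{2.2}$$
In particular, fix $O$ and let $O'$ be random, differing from $O$ at each address with probability at most $\xi$. Then
$$\mathbb E\|\psi_q-\psi'_q\|\le2q\sqrt\xi.\tag{2.3}$$

Now let $\psi(\omega)$ be a unit vector depending on independent uniform variables $(\omega_x)_{x\in X}$ with finite ranges. We identify it with the normalised state $\sum_\omega|\omega\rangle\psi(\omega)$. Norms of such states are $L^2$ norms over $\omega$.

For $W\subseteq X$, let $Q_W$ project register $x$ onto the uniform superposition for $x\notin W$, and onto its orthogonal complement for $x\in W$. These projectors form a measurement, whose outcome we call the *touched set*. The function $Q_W\psi$ depends only on the variables in $W$. If $\omega^x$ denotes $\omega$ with coordinate $x$ resampled, the usual formula for a variance gives
$$\mathbb E|W|=\tfrac12\sum_x\mathbb E\|\psi(\omega)-\psi(\omega^x)\|^2.\tag{2.4}$$

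## 3 Tridiagonal matrices with hidden labels

To *lock* an index $v$ of a matrix, replace it by $K$ indices $(v,1),\dots,(v,K)$ and choose a key $\omega_v\in[K]$. Move row and column $v$ to $(v,\omega_v)$, and make the other new rows and columns zero. Locking preserves the norm, the sparsity, and the entries of $f(A)$ between unlocked indices.

**Lemma 3.1.** Let $A,A'$ have the same index set. Give each index a level in $\{0,1,2,\dots\}$, so that every nonzero entry of either matrix joins levels differing by at most one. Suppose that $A$ and $A'$ agree on all rows of level less than $r$. Lock all indices of positive level with independent uniform keys, the same for both matrices.

Then the final states of an $(r,q)$-algorithm on the two matrices are within $4q/\sqrt K$ in $L^2$, for any initial unit vector independent of the keys.

*Proof.* Consider the modified run that, in round $t$, treats every row of level at least $t$ as zero. This run is the same for $A$ and $A'$. Before round $t$ it has used only rows of level at most $t-2$, so its state is independent of the keys of level at least $t$.

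Suppose round $t$ has $q_t$ queries. The true and modified rounds agree unless some address is $(v,\omega_v)$ with $v$ of level at least $t$. In the modified state, such addresses have expected squared amplitude at most $q_t/K$. Applying (2.2) to whole rounds, each true run is within $\sum_t2\sqrt{q_t/K}\le2q/\sqrt K$ of the modified one. ∎

*Proof of Theorem 1.4.* Suppose $2r<d$. The best approximation to $f$ of degree at most $2r$ then has error $E>\varepsilon$. By Chebyshev's alternation theorem, this error is attained with alternating signs at points $x_0<\dots<x_{2r+1}$. The weights
$$h_a=\frac{\alpha}{\prod_{b\ne a}(x_a-x_b)}$$
alternate in sign and annihilate polynomials of degree at most $2r$. Choose $\alpha$ so that $\sum|h_a|=2$ and $\sum h_af(x_a)=2E$.

The positive and negative parts of these weights are probability measures $\mu_+,\mu_-$, each with $r+1$ atoms. They have the same moments up to order $2r$, and therefore the same orthonormal polynomials $p_0,\dots,p_r$.

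Let $J_\pm$ be multiplication by $x$ on $L^2(\mu_\pm)$ in this basis. These are tridiagonal contractions with entries $\int xp_ap_b\,d\mu_\pm$, so they can differ only in position $(r,r)$. Moreover,
$$f(J_+)_{00}-f(J_-)_{00}=2E>2\varepsilon.$$
A correct algorithm would distinguish them with advantage at least $1/3$. Give index $a$ level $a$ and take $K>144q^2$. Lemma 3.1 shows that no $(r,q)$-algorithm does so.

For the upper bound let $r=\lceil d/2\rceil$. Breadth-first search reads all rows within distance $r-1$ of $i$ or $j$, using $r$ rounds and at most $2s^r$ queries. This determines $A^t|i\rangle$ and $A^t|j\rangle$ for $t\le r$. It therefore determines $\langle i|g(A)|j\rangle$ for every $g$ of degree at most $2r$. ∎

**Remark 3.2.** For 2-sparse matrices, the setting of [1, Theorem 1.5], the same argument gives at least $\widetilde{\deg}_{2\varepsilon}(f)/2$ rounds. Indeed, if $2r<\widetilde{\deg}_{2\varepsilon}(f)$, then the even or the odd part of $f$ has error greater than $\varepsilon$ in degree $2r$.

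For the even part, symmetrise its measures $\mu_\pm$. Their Jacobi matrices, padded with zeros to equal size, have zero diagonal and the same first $r$ rows. For the odd part, the proof of [1, Theorem 1.12] gives a tridiagonal contraction $J$ of order $2r+2$ with zero diagonal and $|f(J)_{1,2r+2}|>\varepsilon$. Negating the middle edge negates this entry, and Lemma 3.1 applies with levels measured from the two ends.

## 4 A collision-resistant coset hash

Fix $\ell\ge1$ and let $Y=\{0,1\}^{3\ell}$. Following [11], define a distribution $\mathcal H(a,n)$ by the following choices.

1. Choose a uniform subset $Y_0\subset Y$ of size $2^\ell$.
2. For every $y\in Y$, independently choose a uniform affine subspace $C_y\subseteq\mathbb F_2^n$ of dimension $a$. Let $S_y$ be its direction space.
3. Choose a uniform bijection
$$P:\{0,1\}^{\ell+a}\longrightarrow\{(y,u):y\in Y_0,\ u\in C_y\}.$$

The oracle $P^{-1}$ returns $\bot$ outside the image. The *dual oracle* $P^\perp(y,v)$ is 1 if $v\in S_y^\perp$ and 0 otherwise. Write $P(x)=(h(x),u(x))$. A *fibre* is a nonempty preimage of a point under $h$, and a *collision* is a pair of distinct points in one fibre.

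In this section, *negligible* means at most $Cq^C2^{-\ell/C}$ for some absolute constant $C$. We first treat the case without the dual oracle.

**Lemma 4.1.** Under $\mathcal H(\ell,9\ell)$, an algorithm making $q$ queries to $P$ and $P^{-1}$ finds a collision with negligible probability.

*Proof.* Let $X=\{0,1\}^{2\ell}$. The function $h:X\to Y$ is a uniform $2^\ell$-to-one function.

Aaronson and Shi [19] proved that distinguishing one-to-one from $b$-to-one functions on $N$ points, with range of size at least $3N/2$, takes $\Omega((N/b)^{1/3})$ quantum queries. A collision finder with success probability $\pi_0$ gives such a distinguisher: randomly permute the domain and range, run the finder, check its answer, and repeat $O(1/\pi_0)$ times. Hence
$$\Pr[\text{an algorithm with }t\ge1\text{ queries to }h\text{ finds a collision}]=O(t2^{-\ell/3}).\tag{4.1}$$

Given $h$, we compare three laws for $u:X\to\mathbb F_2^{9\ell}$.

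* **Aff** is the actual law. Each fibre is mapped by a uniform bijection onto a uniform affine subspace.
* **Inj** maps each fibre by a uniform injection.
* **Unif** makes all values independent and uniform.

Different fibres are independent under all three laws. The affine group over $\mathbb F_2$ is transitive on ordered triples of distinct points. So *any three values in one fibre have the same joint distribution under Aff and Inj*.

When $u$ is injective on fibres, let $O_u$ exchange $|x\rangle$ with $|h(x),u(x)\rangle$ for every $x$, and fix all other basis vectors. Thus
$$O_u=I-\sum_{x\in X}|d_x\rangle\langle d_x|,\qquad |d_x\rangle=|x\rangle-|h(x),u(x)\rangle.\tag{4.2}$$
Two calls to $O_u$ simulate a query to $P$ or $P^{-1}$. After doubling $q$, we may write the states of the algorithm as $\psi_t(u)=U_tO_u\psi_{t-1}(u)$.

For fixed $h$, let $\mathcal V$ be the span of the vector-valued functions of $u$ that depend on at most one value in each fibre.

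*Step 1: under Inj, the states are close to $\mathcal V$.* Put $\tilde\psi_t(u)=\psi_t(u)$ if $u$ is injective on all of $X$, and $\tilde\psi_t(u)=\psi_0$ otherwise. The second case has probability at most $2^{-5\ell}$ under both Inj and Unif.

A simulator holding $u$ in uniform superposition can prepare $\tilde\psi_t$, without garbage, from $O(t)$ queries to $h$. Indeed, for injective $u$, a pair $(y,w)$ has at most one candidate partner $x$, and one evaluation of $h$ checks it. The simulator then measures the touched set $W$.

Suppose $u$ and $u^x$ are both injective. Let $\Pi_x$ project onto the span of $|x\rangle$, $|h(x),u(x)\rangle$ and $|h(x),u^x(x)\rangle$. By (2.2),
$$\|\psi_t(u)-\psi_t(u^x)\|^2\le4t\sum_{t'<t}\|\Pi_x\psi_{t'}(u)\|^2.$$
Sum over $x$ and average over the resampled values. For each $t'$, the first two basis vectors contribute at most 1 in total, and the third contributes at most $|X|2^{-9\ell}\le1$. The non-injective cases add at most $8|X|2^{-5\ell}\le1$ to the sum in (2.4). Hence $\mathbb E|W|\le4q^2+1$.

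Let the simulator evaluate $h$ on $W$ whenever $|W|\le2^{\ell/6}$. By (4.1),
$$\Pr[W\text{ contains a collision}]\le O\big((q+2^{\ell/6})2^{-\ell/3}\big)+(4q^2+1)2^{-\ell/6},$$
which is negligible. The sum of $Q_W\tilde\psi_t$ over collision-free $W$ lies in $\mathcal V$, and its mean squared distance from $\tilde\psi_t$ under Unif is exactly this probability.

Inj is Unif conditioned on an event of probability at least $1/2$. It follows that $\mathbb E_h\operatorname{dist}_{\rm Inj}(\psi_t,\mathcal V)^2$ is negligible. The simulator can instead output the algorithm's answer, so the success probability under Inj is also negligible.

*Step 2: transfer to Aff.* Under either Aff or Inj, set $\phi_0=\psi_0$, and let $\phi_t$ be the orthogonal projection of $U_tO_u\phi_{t-1}$ onto $\mathcal V$. This projection is specified by
$$\langle\xi,\phi_t\rangle=\langle\xi,U_tO_u\phi_{t-1}\rangle\qquad(\xi\in\mathcal V).$$
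By (4.2), both sides expand into terms involving at most three values per fibre. So the same functions $\phi_t$ serve for both laws. They have the same norms under both laws, and $\phi_q$ has the same weight on correct outputs.

Under Inj, induction gives $\|\psi_q-\phi_q\|\le\sum_t\operatorname{dist}(\psi_t,\mathcal V)$. By Step 1, both $1-\|\phi_q\|^2$ and the weight of $\phi_q$ on correct outputs are negligible on average over $h$. Under Aff, unitarity and Pythagoras give
$$\|\psi_q-\phi_q\|\le\sum_{t=1}^q\big(\|\phi_{t-1}\|^2-\|\phi_t\|^2\big)^{1/2}\le\sqrt{q(1-\|\phi_q\|^2)}.$$
Hence the success probability under Aff is negligible. ∎

We now restore the dual oracle, by the enlargement argument of [11].

**Proposition 4.2.** Under $\mathcal H(2\ell,10\ell)$, an algorithm making $q$ queries to $P$, $P^{-1}$ and $P^\perp$ finds a collision with negligible probability.

*Proof.* Take $\bar P$ from $\mathcal H(\ell,9\ell)$, with affine subspaces $\bar C_y$. Choose a uniform bijection $\Gamma:\{0,1\}^{3\ell}\to\{0,1\}^{2\ell}\times\mathbb F_2^\ell$ and independent uniform matrices $M_y\in GL_{10\ell}(\mathbb F_2)$. When $\Gamma(x)=(\bar x,w)$ and $\bar P(\bar x)=(y,\bar u)$, set $P(x)=(y,M_y(\bar u,w))$. Also put
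$$C_y=M_y(\bar C_y\times\mathbb F_2^\ell),\qquad R_y=M_y(\{0\}\times\mathbb F_2^\ell).$$

By affine invariance, $C_y$ is uniform and $R_y$ is a uniform $\ell$-dimensional subspace of $S_y$. Because of $\Gamma$, the bijection $P$ is uniform given $Y_0$ and all these spaces. So the instance has law $\mathcal H(2\ell,10\ell)$, and the $R_y$ remain uniform conditional on it.

A fixed nonzero vector of $S_y$ lies in $R_y$ with probability at most $2^{-\ell}$. If the algorithm succeeds with probability $\pi_0$, it therefore outputs a collision with $u(x)-u(x')\notin R_{h(x)}$ with probability at least $\pi_0-2^{-\ell}$.

Now replace $P^\perp(y,\cdot)$ by the indicator of $R_y^\perp$. Each answer changes with probability at most $2^{-\ell}$. By (2.3), the probability of such an output is still at least $\pi_0-2^{-\ell}-2q2^{-\ell/2}$.

Knowing $\Gamma$ and the $M_y$, one can simulate this modified run with $O(q)$ queries to $\bar P$ and $\bar P^{-1}$. A collision whose difference lies outside $R_y$ has $\bar x\ne\bar x'$, and so gives a collision for $\bar P$. Lemma 4.1 completes the proof. ∎

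## 5 Lower bound for parallel quantum algorithms

Assume $q\ge1/\varepsilon$ and $r=\mathrm D_\varepsilon(f,q)<\infty$, so that $r\le q$. By Theorem 1.4 there is a real polynomial $p$ with
$$\deg p\le2r,\qquad |p-f|\le\varepsilon\ \text{ and }\ |p|\le2\ \text{ on }[-1,1].$$
Let $\ell=\lceil C_0\log q\rceil$ for a sufficiently large absolute constant $C_0$. Put
$$L=28\ell+1,\qquad b=7\ell,\qquad m=\lceil r/\ell\rceil.$$

### 5.1 A tridiagonal matrix with a movable eigenvalue

Consider the path on $0,\dots,L$. Put $c_t=L$ for $t\in\{0,b,L\}$ and $c_t=0$ otherwise. Let $n_t$ be $c_t$ plus the degree of $t$, so that $\sum n_t=5L$. Define a symmetric tridiagonal matrix $J$ by
$$J_{t-1,t}=(n_{t-1}n_t)^{-1/2},\qquad J_{tt}=c_t/n_t.$$
Let $J'$ be $J$ with its $(L,L)$ entry set to zero. The unit vector $\varphi_t=\sqrt{n_t/(5L)}$ satisfies $J\varphi=\varphi$ and $\varphi_0^2,\varphi_b^2\ge1/5$.

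**Lemma 5.1.** Let $\gamma=1/(10L^2)$. Apart from the simple eigenvalue 1 of $J$, the spectra of $J$ and $J'$ lie in $[-1+\gamma,1-\gamma]$.

*Proof.* Write a real vector as $v_t=\sqrt{n_t}\,g_t$, so that $\|v\|^2\le5L\max g_t^2$. We have $v^T(I-J)v=\sum(g_t-g_{t-1})^2$. If $v\perp\varphi$ is nonzero, then $g$ changes sign, and this sum is at least $\max g_t^2/L$.

The quadratic forms of $I+J$, $I+J'$ and $I-J'$ are each at least $\sum(g_t\pm g_{t-1})^2+Lg_L^2$, with the corresponding sign. By Cauchy–Schwarz, this is at least $\max g_t^2/(2L)$. ∎

Let $\beta=c\gamma$ for a sufficiently small absolute constant $c>0$. For complex $|\theta|<1$, define an operator on $\mathbb C^2\otimes\mathbb C^{L+1}$ by
$$H(\theta)=(J\oplus J')+V(\theta),\qquad V(\theta)=\beta\begin{pmatrix}\theta&\sqrt{1-\theta^2}\\ \sqrt{1-\theta^2}&-\theta\end{pmatrix}\otimes|b\rangle\langle b|.$$
Let $|e\rangle$ be vertex 0 of the first summand, and put $\sigma=\beta\varphi_b^2=\Theta(\ell^{-2})$.

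**Lemma 5.2.** There are holomorphic functions $\lambda,w$ on $|\theta|<1$ with the following properties.

1. $|\lambda(\theta)-1-\sigma\theta|\le\sigma/20$ and $|w(\theta)|\ge1/6$.
2. For real $\theta$, the largest eigenvalue of $H(\theta)$ is $\lambda(\theta)$, and its eigenvector has squared overlap $w(\theta)$ with $|e\rangle$. All other eigenvalues lie in $[-1,1]$.
3. $\lambda$ is increasing on $[-3/4,3/4]$. There is a holomorphic map $\vartheta$ from $|x-1|<\sigma/3$ into $|\theta|<1/2$, real for real $x$, with $\lambda(\vartheta(x))=x$.

*Proof.* We have $\|V(\theta)\|\le3\beta$. By Lemma 5.1, the resolvent of $J\oplus J'$ has norm at most $2/\gamma$ on the circle of radius $\gamma/2$ about 1. The Neumann series shows that the spectral projection $E(\theta)$ of $H(\theta)$ inside this circle is holomorphic, has rank one, and equals $|\varphi\rangle\langle\varphi|+O(c)$. Its eigenvalue is
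$$\lambda(\theta)=1+\frac{\langle\varphi|V(\theta)E(\theta)|\varphi\rangle}{\langle\varphi|E(\theta)|\varphi\rangle}=1+\sigma\theta+O(c\sigma).$$
Put $w(\theta)=\langle e|E(\theta)|e\rangle=\varphi_0^2+O(c)$. This proves part 1 for small $c$. For real $\theta$ we have $\|V(\theta)\|=\beta$, so part 2 follows from Weyl's inequality.

Cauchy's estimate gives $|\lambda'-\sigma|\le\sigma/5$ on $|\theta|\le3/4$. If $|x-1|<\sigma/3$, Rouché's theorem shows that $\lambda(\theta)-x$, like $\sigma\theta$, has exactly one zero in $|\theta|<1/2$. This zero is simple, so it is holomorphic in $x$. By uniqueness, it is real for real $x$. ∎

Put $\theta_*=\vartheta(1)\in[-1/20,1/20]$ and
$$F(\theta)=\langle e|p(H(\theta))|e\rangle.$$
Changing the sign of the square root conjugates $H(\theta)$ by a matrix that fixes $|e\rangle$. So $F$ is a real polynomial of degree at most $2r$. For $\theta\in[-3/4,\theta_*]$ we have $\|H(\theta)\|\le1$. Together with Markov's inequality, this gives
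$$|F|\le2,\qquad|F'|\le24q^2\qquad\text{on }[-3/4,\theta_*].\tag{5.1}$$

### 5.2 The hard matrices

Take $P,P^\perp$ from $\mathcal H(2\ell,10\ell)$, and let $X=\{0,1\}^{3\ell}$. Let $z:Y\times\mathbb F_2^{10\ell}\to\{\pm1\}$ be a table of signs. As in [1, Section 5], we use a weighted clock construction.

There are layers $0,\dots,L$. Those up to $8\ell$ have basis $X$, and the others have basis $Y\times\mathbb F_2^{10\ell}$. Define isometries $V_t$ from layer $t-1$ to layer $t$ as follows.

* Steps $1,\dots,6\ell$ apply a Hadamard gate to each of the $3\ell$ qubits, with an identity step after each gate.
* Steps $6\ell+1,\dots,8\ell$ are identities.
* Step $8\ell+1$ maps $|x\rangle$ to $|P(x)\rangle$.
* The last $20\ell$ steps apply a Hadamard gate to each qubit of $\mathbb F_2^{10\ell}$, again with an identity step after each gate.

The $(t,t-1)$ block of $A$ is $J_{t-1,t}V_t$, and the $(t-1,t)$ block is its transpose. The only nonzero diagonal blocks are
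$$J_{00}I,\qquad J_{bb}I+\beta\operatorname{diag}\big(z(P(x))\big),\qquad J_{LL}\operatorname{diag}\big(P^\perp(y,v)\big),$$
in layers $0$, $b$ and $L$ respectively.

No layer meets two Hadamard steps, layer 0 meets only one step, and layers $b$ and $L$ meet no Hadamard step. Thus $A$ is real and 3-sparse. Given $z$, each row can be computed with $O(1)$ queries to $P,P^{-1},P^\perp$.

Let $i$ be the all-zero string in layer 0, and let $\hat\theta_y$ be the average of $z(y,\cdot)$ over $C_y$.

**Lemma 5.3.** If $\hat\theta_y\in[-3/4,\theta_*]$ for every $y\in Y_0$, then $\|A\|\le1$ and
$$\langle i|p(A)|i\rangle=2^{-\ell}\sum_{y\in Y_0}F(\hat\theta_y).$$

*Proof.* Use the $V_t$ to identify every layer with a subspace of layer $8\ell+1$. The vector $|i\rangle$ becomes the uniform superposition over the image of $P$, placed in layer 0. The Hadamard transform turns $\operatorname{diag}P^\perp(y,\cdot)$ into averaging over translations by $S_y$. Hence $A$ splits into blocks, one for each $y$ and each coset of $S_y$.

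A coset outside the image of $P$ gives a direct sum of principal submatrices of $J$ and $J'$. Its block has norm at most 1 and is orthogonal to $|i\rangle$.

For $y\in Y_0$, let $|C_y\rangle$ be the uniform superposition over $C_y$. Put $\Pi=|C_y\rangle\langle C_y|$ and $Z=\operatorname{diag}z(y,\cdot)$. The block of $C_y$ is
$$\Pi\otimes J+(I-\Pi)\otimes J'+\beta Z\otimes|b\rangle\langle b|.$$
Both $\Pi$ and $Z$ preserve the plane spanned by $|C_y\rangle$ and $Z|C_y\rangle$. On this plane the block is $H(\hat\theta_y)$, with $|e\rangle=|C_y\rangle|0\rangle$. On the orthogonal complement its norm is at most $\|J'\|+\beta\le1$. Finally, $|i\rangle=2^{-\ell/2}\sum_{y\in Y_0}|y\rangle|C_y\rangle|0\rangle$, which gives the formula. ∎

We now lock all indices in layers $6\ell+1,\dots,8\ell-1$ with independent uniform keys in $[K]$. For each $x\in X$, these indices form a chain with the sign $z(P(x))$ at its midpoint. Write $\omega_x$ for the tuple of keys on this chain. Each row depends on at most one tuple $\omega_x$ and at most one sign.

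Put $\tau=2^{-\ell/2}$. Given a probability measure $\rho$ on $[-1/2,1/2]$, draw $\theta_y\sim\rho$ independently for all $y\in Y$. Then draw the signs $z(y,u)$ independently with mean $\theta_y-\tau$. These choices are independent of the hash and the keys. Let $\mathcal A(\rho)$ be the resulting distribution of matrices. Some of them may have norm greater than 1, but the run of an algorithm on them is still defined.

### 5.3 A parallel algorithm sees few moments

**Lemma 5.4.** There is a choice $K\le\exp(q^{O(1)})$ for which the following holds. If $\rho_+$ and $\rho_-$ have the same moments up to order $2m$, then the acceptance probabilities of any $(r,q)$-algorithm on $\mathcal A(\rho_+)$ and $\mathcal A(\rho_-)$ differ by at most $0.01$.

*Proof.* Hold the variables $\omega_x$ in uniform superposition, as in Section 2.2. Divide the run into $m$ stages of at most $\ell$ rounds each. For a fixed hash and fixed $z$, let $U_a$ be the unitary of stage $a$, and put $\psi_a=U_a\psi_{a-1}$. Let $Q$ be the sum of the projectors $Q_W$ over collision-free $W\subseteq X$.

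*The touched set rarely contains a collision.* Each row depends on at most one $\omega_x$. So $\psi_a$ is a sum of functions of at most $q$ of these variables, and its touched set has size at most $q$.

A collision finder can sample $z$, prepare $\psi_a$, measure $W$, and evaluate $P$ on $W$. This takes $O(q)$ queries to the hash oracles. For large $C_0$, Proposition 4.2 therefore gives
$$\mathbb E\|(I-Q)\psi_a\|^2\le(1000q)^{-2}$$
under either distribution. Since $m\le q$, telescoping yields
$$\big(\mathbb E\|\psi_m-U_mQ\cdots U_1Q\psi_0\|^2\big)^{1/2}\le10^{-3}.\tag{5.2}$$

*A stage cannot reach the sign on an untouched chain.* Let $U_a^W$ be stage $a$ with $z(P(x))$ replaced by 1 for every $x\notin W$. A vector in the range of $Q_W$ depends only on the keys of chains in $W$. Fix those keys.

On each remaining chain, give the index in layer $t$ the level $\min(t-6\ell,8\ell-t)$. Give all other indices level 0. The changed rows have level $\ell$, so Lemma 3.1 gives
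$$\|(U_a-U_a^W)Q_W\|\le4q/\sqrt K.$$
Define
$$\tilde U_a=\sum_{W\text{ collision-free}}U_a^WQ_W,\qquad\tilde\psi=\tilde U_m\cdots\tilde U_1\psi_0.$$
Then $\|\tilde U_a-U_aQ\|\le2^{|X|}\cdot4q/\sqrt K$. Take $K=(10^4q^22^{|X|})^2$. The product of the $\tilde U_a$ then differs from the product of the $U_aQ$ by at most $(1+4\cdot10^{-4}/q)^q-1<10^{-3}$. With (5.2), we obtain
$$\big(\mathbb E\|\psi_m-\tilde\psi\|^2\big)^{1/2}\le0.002.\tag{5.3}$$

*Moment matching.* Fix the hash and expand $\tilde\psi$ over sequences $W_1,\dots,W_m$. Each term depends only on the signs $z(P(x))$ with $x\in\bigcup W_a$. There are at most $m$ of these per fibre.

Let $\Pi_{\rm acc}$ be the accepting projector. Then $\|\Pi_{\rm acc}\tilde\psi\|^2$ is a multilinear polynomial in $z$ whose monomials contain at most $2m$ signs per fibre. A monomial with $j_y$ signs in fibre $y$ has expectation
$$\prod_y\int(\theta-\tau)^{j_y}\,d\rho(\theta),$$
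which is the same for $\rho_+$ and $\rho_-$.

By (5.3), the square roots of the two true acceptance probabilities differ by at most $0.004$. The probabilities therefore differ by at most $0.008$. ∎

### 5.4 From algorithms to bounded approximants

**Lemma 5.5.** Let $B_0=10^6q^2$. There is a real polynomial $G$ of degree at most $2m$ with
$$|G-F|\le4\varepsilon\ \text{ on }[-1/2,\theta_*],\qquad|G|\le B_0\ \text{ on }[-1/2,1/2].$$

*Proof.* Suppose not. Equip $C[-1/2,\theta_*]\oplus C[-1/2,1/2]$ with the norm
$$\|(g_1,g_2)\|=\max\big(\|g_1\|_\infty/(4\varepsilon),\ \|g_2\|_\infty/B_0\big).$$
The point $(F,0)$ has distance greater than 1 from the finite-dimensional space of pairs $(G,G)$. By the Hahn–Banach theorem, there are signed measures $\mu$ on $[-1/2,\theta_*]$ and $\nu$ on $[-1/2,1/2]$ such that $\mu+\nu$ annihilates polynomials of degree at most $2m$, and
$$\int F\,d\mu>4\varepsilon\|\mu\|+B_0\|\nu\|.$$

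Take Jordan decompositions and put $\rho_\pm=\mu^\pm+\nu^\pm$. These measures have equal mass, and we rescale to make them probability measures. They have the same moments up to order $2m$, and $\|\mu\|+\|\nu\|=2$.

It follows that $\int F\,d\mu>8\varepsilon$. Since $|F|\le2$ on the support of $\mu$, also $\|\nu\|\le4/B_0$. The probability measures $\bar\mu_\pm=\mu^\pm/\|\mu^\pm\|$ therefore satisfy
$$\int F\,d\bar\mu_+-\int F\,d\bar\mu_-\ge8\varepsilon-8/B_0\ge7\varepsilon.\tag{5.4}$$

Draw $A$ from $\mathcal A(\bar\mu_\pm)$. By Hoeffding's inequality, with probability at least $1-2^{\ell+1}\exp(-2^{\ell-1})$, every $y\in Y_0$ has
$$\hat\theta_y\in[\theta_y-2\tau,\theta_y]\subseteq[-3/4,\theta_*].$$
In that case Lemma 5.3 applies, and (5.1) gives $|F(\hat\theta_y)-F(\theta_y)|\le48q^2\tau$. The average of $F(\theta_y)$ over $Y_0$ has variance at most $4\cdot2^{-\ell}$. Recall that $\varepsilon\ge1/q$. For large $C_0$, we conclude that with probability at least $0.99$,
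$$\|A\|\le1\qquad\text{and}\qquad\Big|\langle i|p(A)|i\rangle-\int F\,d\bar\mu_\pm\Big|\le\varepsilon.$$

The algorithm for $f$ thus estimates $\int F\,d\bar\mu_\pm$ to within $3\varepsilon$ with probability at least $0.66$. By (5.4), thresholding the real part of its output distinguishes $\mathcal A(\bar\mu_+)$ from $\mathcal A(\bar\mu_-)$ with advantage at least $0.32$.

Finally, $\rho_\pm=(1-\|\nu^\pm\|)\bar\mu_\pm+\nu^\pm$. A sample of $\mathcal A(\bar\mu_\pm)$ can therefore be turned into a sample of $\mathcal A(\rho_\pm)$ as follows. Independently for each $y$, with probability $\|\nu^\pm\|$, redraw $\theta_y$ from the normalisation of $\nu^\pm$ and redraw its signs.

Each row changes with probability at most $4/B_0$. By (2.3), each acceptance probability changes by at most $0.004$. The algorithm then distinguishes $\mathcal A(\rho_+)$ from $\mathcal A(\rho_-)$ with advantage greater than $0.3$, contradicting Lemma 5.4. ∎

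*Proof of Theorem 1.5.* We must show that $\widetilde{\deg}_{26\varepsilon}(f;10^7q^2)=O(r\ell)$. If $r<\ell^2$, Proposition 1.7(1) bounds this degree by $O(r+r^2/\ell)=O(r\ell)$. So assume $r\ge\ell^2$.

Put $\eta=\sigma/10=\Theta(\ell^{-2})$. With $G$ from Lemma 5.5, define
$$\phi_+(x)=p(x)+\frac{G(\vartheta(x))-F(\vartheta(x))}{w(\vartheta(x))}.$$
By Lemma 5.2, this function is holomorphic near the disc $|x-1|\le3\eta$ and real for real $x$. We check the three bounds required by Lemma 2.1, writing $\theta=\vartheta(x)$.

*Real $x\le1$.* Here $\theta\in[-1/2,\theta_*]$, so $|\phi_+(x)-p(x)|\le24\varepsilon$.

*All real $x$ in the disc.* The top eigenvalue of $H(\theta)$ contributes $w(\theta)p(x)$ to $F(\theta)$. The other eigenvalues lie in $[-1,1]$, so $|F(\theta)-w(\theta)p(x)|\le2$. Hence
$$|\phi_+(x)|=\frac{|G(\theta)-(F(\theta)-w(\theta)p(x))|}{|w(\theta)|}\le6(B_0+2).$$

*Complex $x$ in the disc.* By (2.1), $|p(x)|\le2e^{O(r/\ell)}$ and $|G(\theta)|\le B_0e^{O(m)}$. To bound $F(\theta)$, apply Cauchy's formula for $p(H(\theta))$ on the curve at distance $\gamma$ from $[-1,1]$. Since $\|V(\theta)\|\le\gamma/2$, this curve encloses the spectrum, and the resolvent has norm at most $2/\gamma$ on it. Thus $|F(\theta)|\le O(\ell^2)e^{O(r/\ell)}$. Altogether, $|\phi_+|\le M$ for some $M$ with $\log M=O(r/\ell+\ell)$.

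Negating the input matrix shows that $f(-x)$ has the same depth as $f$. Applying the construction to $f(-x)$ and $p(-x)$, and then reflecting, gives $\phi_-$.

Lemma 2.1 now yields a polynomial $g$ with $|g-f|\le26\varepsilon$ on $[-1,1]$ and $|g|\le6B_0+13\le10^7q^2$ on $[-s,s]$. Its degree is
$$O\big(\ell^2(r/\ell+\ell)\big)=O(r\ell).\qquad∎$$

## 6 A parallel quantum algorithm for matrix functions

We use two results of [9]. First, $O(1)$ queries implement a unitary with top-left block $A/s$ (Lemma 48 there). This encoding is exact when arbitrary gates are free. Second, $t$ uses of this unitary or its inverse implement a unitary with top-left block $T_t(A/s)$, by singular value transformation with a Chebyshev polynomial.

*Proof of Theorem 1.6.* Put $B=q^{1/4}$, and let $g$ attain $n=\widetilde{\deg}_{\varepsilon/2}(f;B)$. Proposition 1.7(1) gives $n=O(d+d^2/\log q)$. Expand
$$g(sx)=\sum_{t=0}^n a_tT_t(x).$$
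By Parseval's identity, $\sum a_t^2\le2B^2$.

For each $t$, estimate the real and imaginary parts of $\langle i|T_t(A/s)|j\rangle$ with $\lceil48B^2/\varepsilon^2\rceil$ Hadamard tests each. Run all the tests simultaneously, and combine the estimates with the coefficients $a_t$.

The result is an unbiased estimate of $\langle i|g(A)|j\rangle$ with mean squared error at most $\varepsilon^2/12$. With probability at least $2/3$ it is within $\varepsilon/2$ of this entry, and hence within $\varepsilon$ of $\langle i|f(A)|j\rangle$.

The algorithm uses $O(n)$ rounds and $O(n^2B^2/\varepsilon^2)=O(d^4\sqrt q/\varepsilon^2)$ queries. This is at most $q$ when $C$ is large enough. ∎

## 7 Summary and open problems

For fixed sparsity $s\ge3$, the approximate degree gives the exact query depth of entry estimation when exponentially many row queries are allowed. With fewer queries, the growth of the approximant outside $[-1,1]$ matters as well, and the depth can be almost quadratically larger. Three questions remain.

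The first is to close the gap between Theorems 1.5 and 1.6. They differ by a factor $\log q$, and they use different values of the error and of the bound $B$. For $x^k$ with a sufficiently large polynomial budget, the depth lies between $\Omega(k/\log^2k)$ and $O(k/\log k)$.

The second is the dependence on $s$. For sequential linear system solvers the correct factor is $\sqrt s$ [8, 20]. Our arguments do not determine how much of this factor parallel queries can remove.

The third concerns the dimension. Any hard instance must have more than $q$ rows, but ours have exponentially many, because Lemma 5.4 sums an error over all touched sets. It would be interesting to prove Theorem 1.5 in dimension polynomial in $q$.

## References

1. A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.
2. S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.
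3. N.-H. Chia, K.-M. Chung, Y.-C. Hsieh, H.-H. Lin, Y.-T. Lin and Y.-C. Shen. On the impossibility of general parallel fast-forwarding of Hamiltonian simulation. arXiv:2305.12444.
4. Q. Wang and Z. Zhang. Tight quantum depth lower bound for solving systems of linear equations. arXiv:2407.06012.
5. M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
6. R. Somma and S. Boixo. Spectral gap amplification. *SIAM J. Comput.* 42, 2013.
7. D. Orsucci and V. Dunjko. On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number. *Quantum* 5:573, 2021.
8. Z. Dong and X. Fan. Tight quantum query bounds for sparse positive-definite linear systems. arXiv:2612.21106.
9. A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.
10. C. Wang, X.-N. Zhuang, M. Dou, Z.-Y. Chen, Y.-C. Wu and G.-P. Guo. Norm-tight block-encodings for quantum matrix functions. arXiv:2612.12829.
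11. O. Shmueli and M. Zhandry. On one-shot signatures, quantum vs classical binding, and obfuscating permutations. arXiv:2507.12456.
12. S. Aaronson and P. Christiano. Quantum money from hidden subspaces. STOC 2012.
13. R. Amos, M. Georgiou, A. Kiayias and M. Zhandry. One-shot signatures and applications to hybrid quantum/classical authentication. STOC 2020.
14. O. Shmueli and M. Zhandry. Unclonable cryptography in linear quantum memory. arXiv:2511.04633.
15. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
16. A. Tosta, T. de Lima Silva, G. Camilo and L. Aolita. Randomized semi-quantum matrix processing. arXiv:2307.11824.
17. E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
18. C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
19. S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM* 51, 2004.
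20. D. Berry, A. Rawat, S. Simon and G. H. Low. Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers. arXiv:2610.02939.
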